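# Exact Unbiased Compression at Every Bit Budget: Window Codes, a Universal Tail Law, and the Price of Finite Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased $B$-bit compressor sends one of $k=2^B$ messages, and its output has the input as its mean. The best such compressor for a general source was recently found for one bit in one dimension. We solve the scalar problem for every $k$. Each public-coin code is dominated, at all inputs and for all convex losses at once, by a *window code*, a nonuniform form of dithering. The optimal second moment is $m^2+\mathcal L_k(P)^2$, where $m$ is the source mean and $\mathcal L_k(P)$ is a shortest-path length in an explicit metric on $k-1$ thresholds. The optimal window code is unique for every atomless source of full support.

Two further laws hold for joint vector encoders in every dimension $d$ and at every bit budget. First, every optimal code for an unbounded source has an infinite third moment. For $2<p<3$, its $p$th moment is finite exactly when $\int_0^\infty\mathbb P(|X|>t)^{(3-p)/2}dt<\infty$. Second, for the Gaussian location family we determine the limiting tradeoff among bias, variance, shared randomness and storage. Bias $\beta$ costs $(d+1)\log^*(1/\beta)$ entries of the decoding table. With $N$ equally likely seeds, the best code performs asymptotically like an exactly unbiased code with $k-(d+1)\log^*(1/\beta)/N$ messages on average.

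## 1 Introduction

Distributed learning relies on unbiased compression because independent unbiased errors average out. Without the unbiasedness constraint, optimal $k$-level quantizers are described by the theory of Lloyd and Max. With the constraint and a public coin, the corresponding question is to find

$$V_k(P)=\inf\{\mathbb E|\widehat X|^2:\ \widehat X\text{ is decoded from one of }k\text{ messages},\ \mathbb E[\widehat X\mid X]=X\},\qquad X\sim P. \tag{1}$$

Jiang, Gao and Cai [1] answered this for $k=2$ and $d=1$. For a source with CDF $F$ and mean $m$, the value is $m^2+\mathcal J(P)^2$, where $\mathcal J(P)=\int\sqrt{F(1-F)}$. They found that the Gaussian minimax code has an infinite third moment. They also gave an approximation with bias $\beta$ that uses about $\log_2(1/\beta)$ shared bits, and asked for the joint tradeoff among bias, variance, randomness and storage.

Their analysis rests on a closed-form dual witness that is specific to two messages on a line. Three questions remain. What is the optimal code with more than one bit? Is the heavy tail a feature of one formula, or of unbiased compression in general? How much shared randomness does a small bias require?

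**Contributions.**

1. **The scalar optimum for every bit budget.** Window codes dominate all codes, with unlimited shared randomness or with any fixed number of shared bits. This gives the exact value for every source, and uniqueness without log-concavity (Theorems 1–3).
2. **A universal tail law.** We characterize optimal joint vector codes by duality. Which of their moments are finite depends only on the tail of $|X|$, and not on $d$ or $k$ (Theorems 4 and 5, Corollary 6).
3. **The price of finite randomness.** We settle the tradeoff question of [1] asymptotically, with sharp constants, for all $d$ and $k$. To approach the minimax risk with bias $\beta$, it is necessary and sufficient to have $\log_2\log^*(1/\beta)+\omega(1)$ shared bits (Proposition 7, Theorem 8).
4. **Optimality among all protocols.** The same constant is the local minimax risk of $B$-bit nonparametric mean estimation, even with bias and sequential interaction allowed (Corollary 9).

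**Scope.** For $k>2$ the scalar value is a shortest-path length, and for $d>1$ the value is given by a dual maximization. We do not claim closed forms. Theorem 8 is a limit statement with $d$ and $k$ fixed. As in the model of [1], encoders may use private randomness.

## 2 Related Work and the One-Bit Precedent

**Unbiased scalar coding.** Ben-Basat, Mitzenmacher and Vargaftik [2] study worst-case coding on $[0,1]$. QUIC-FL [3] poses the multi-bit source-averaged problem for a truncated normal and passes a discretization to a numerical solver. Its displayed solution with one message bit and one shared bit is a window code. Akyol and Rose [4] combine dithering with companding. Feng et al. [5] obtain exact unbiasedness from a reconstruction map whose moving average inverts a fixed Gaussian compander. Window codes have this form, so the construction is not ours. What is new is that no other code does better.

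**Tools from elsewhere.** Lemma 12 is the description by Beiglböck and Juillet [6] of the *shadow* of an atom; we include its short proof. Ranges that grow as a tower of exponentials come from the RATQ quantizer of Mayekar and Tyagi [7]. We use that idea in Theorem 8, and prove that it cannot be improved upon. Corollary 9 uses the Fisher-information method of Barnes, Han and Özgür [8].

| Work | Messages | Dimension | Optimality statement |
|---|---|---|---|
| [3] | any $k$ | 1 | Numerical design |
| [5] | large $k$ | 1, after rotation | High-resolution guarantee |
| [1] | 2 | 1 | Exact value, uniqueness, Gaussian tail |
| This work | any $k$ | 1 | All convex losses, exact value, uniqueness |
| This work | any $k$ | any $d$ | Tail law, finite-randomness tradeoff |

## 3 Problem Formulation and the Scalar Optimum

Fix an integer $k\ge2$. A code on $\mathbb R^d$ has a public seed $U$ independent of the input, a codebook of at most $k$ vectors $y_i(U)$, and encoder probabilities $p_i(x,U)$. It outputs $\widehat x=y_M(U)$, where $M=i$ with probability $p_i(x,U)$. By Jensen's inequality, a randomized decoder gains nothing.

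In (1) we require unbiasedness at $P$-almost every input. Requiring it at every input gives the same infimum (Lemma 10). A code attaining $V_k(P)$ is called *optimal*.

For the rest of this section, $d=1$. A *profile* is a nondecreasing function $y:(0,k)\to\mathbb R$. Its moving average is

$$r(s)=\int_s^{s+1}y(t)\,dt,\qquad 0\le s\le k-1,$$

which may be infinite at the two endpoints. For $x$ in the range of $r$, let $s(x)$ be the least solution of $r(s)=x$. The *window code* draws $U$ uniformly from $(0,1)$ and sets

$$M=\lceil s(x)-U\rceil\in\{0,\dots,k-1\},\qquad \widehat x=y(M+U). \tag{2}$$

Since $M+U$ is uniform on $[s(x),s(x)+1)$, this code is unbiased. A linear profile gives subtractive dithering.

**Theorem 1 (Window codes dominate all codes).** *For every scalar $k$-message code there is a window code with the following property. At each $x$ where the given code is unbiased, the window code is unbiased and*

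$$\mathbb E\,\varphi(\widehat x_{\rm window})\le\mathbb E\,\varphi(\widehat x)\qquad\text{for every convex }\varphi:\mathbb R\to\mathbb R.$$

*If the given seed is uniform on $N$ values, the window code can be run with such a seed.*

No source appears in this statement. It therefore applies equally to average-case, worst-case and minimax design.

The proof keeps only the *intensity* $\nu=\mathbb E\sum_i\delta_{y_i(U)}$ of the code. Every output law is bounded above by $\nu$. Among laws below $\nu$ with a given mean, a window of consecutive quantiles is the least dispersed. The dither in (2) realizes all of these windows with one random codebook.

Let $\Gamma(a,b)=F(\min\{a,b\})-F(a)F(b)$, and define

$$\mathcal L_k(P)=\inf_r\int_0^1\Bigg(\sum_{i,j=0}^{k-2}\Gamma\big(r(t+i),r(t+j)\big)\,r'(t+i)\,r'(t+j)\Bigg)^{1/2}dt. \tag{3}$$

The infimum is over nondecreasing, locally absolutely continuous maps of $(0,k-1)$ onto $\mathbb R$.

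**Theorem 2 (Fixed-source value).** *For every Borel source on $\mathbb R$ with finite mean $m$,*

$$V_k(P)=m^2+\mathcal L_k(P)^2,\qquad \frac{\mathcal J(P)}{\sqrt{k-1}}\le\mathcal L_k(P)\le\mathcal J(P).$$

**Interpretation of the path length.** As $t$ runs from $0$ to $1$, each of the $k-1$ thresholds moves to the starting point of the next, so together they sweep the line once. Formula (3) is the length of this motion in the metric given by the covariance of the comparison bits. With one threshold there is only one path, and its length is the functional $\mathcal J(P)$ of [1].

**Theorem 3 (Uniqueness).** *Let $F$ be continuous and strictly increasing on $\mathbb R$, with $\mathcal J(P)<\infty$. There is an optimal window code, it is unbiased on all of $\mathbb R$, and its profile is unique up to null sets. Every optimal code has the same output law as this one at $P$-almost every input.*

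Lloyd–Max quantizers need not be unique, and the classical uniqueness theorems assume log-concavity [9]. Theorem 3 needs no shape assumption.

## 4 Joint Vector Codes and the Universal Tail Price

Let $d$ be arbitrary, and write

$$\|f\|_{2,1}=\int_0^\infty\mathbb P(|f(X)|>t)^{1/2}\,dt.$$

The value $V_k(P)$ is finite exactly when $\|X\|_{2,1}<\infty$. This follows from Lemma 10 and from Theorem 2 applied to each coordinate. For integrable $G:\mathbb R^d\to\mathbb R^d$, put

$$\mathcal K_j(G)=\sup_{y_1,\dots,y_j}\mathbb E\max_i\big(2\langle G(X),y_i\rangle-|y_i|^2\big).$$

When $G$ is square integrable, this is $\mathbb E|G|^2$ minus the optimal $j$-means distortion of $G(X)$.

**Theorem 4 (Duality).** *If $\|X\|_{2,1}<\infty$, an optimal code exists and*

$$V_k(P)=\max_{G:\ \mathcal K_k(G)<\infty}\big\{2\,\mathbb E\langle G(X),X\rangle-\mathcal K_k(G)\big\}.$$

*Fix a maximizer $G$. An unbiased code of finite risk is optimal if and only if, almost surely, its codebook attains $\mathcal K_k(G)$ and it sends a codeword nearest to $G(X)$.*

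**Theorem 5 (Universal tail law).** *Let $P$ have unbounded support in $\mathbb R^d$, with $\|X\|_{2,1}<\infty$. For every $k\ge2$, every optimal code satisfies*

$$\mathbb E|\widehat X|^3=\infty,$$

*and for $2<p<3$,*

$$\mathbb E|\widehat X|^p<\infty\iff\int_0^\infty\mathbb P(|X|>t)^{(3-p)/2}\,dt<\infty.$$

A source tail $t^{-\alpha}$ with $\alpha>2$ thus gives critical order $3-2/\alpha$. Every unbounded source whose moments are all finite gives critical order three.

The exponent has a simple cause. A message is a scarce resource, so an optimal code keeps a distant codeword $y$ only if it sends it with probability at least of order $|y|^{-2}$. The third moment therefore controls $\int|y|\,d\nu$, and that integral bounds every input the code can reproduce.

Now let $X\sim\mathcal N(\mu,I_d)$ with $\|\mu\|_\infty\le c$. Other noise levels follow by scaling. Put

$$P^\star=\big(\tfrac12\mathcal N(-c,1)+\tfrac12\mathcal N(c,1)\big)^{\otimes d}.$$

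**Corollary 6 (Gaussian minimax value).** *Over all joint $k$-message codes unbiased on $\mathbb R^d$,*

$$\min\ \sup_{\|\mu\|_\infty\le c}\mathbb E_\mu|\widehat X|^2=V_k(P^\star).$$

*For $d=1$ this equals $\mathcal L_k(P^\star)^2$. Every minimax code has finite moments of all orders $p<3$ throughout the cube, and an infinite third moment at some vertex.*

## 5 Finite Public Randomness and Storage

Keep the Gaussian family, with $c>0$. In this section the *risk* of a code is $\sup_\mu\mathbb E_\mu|\widehat X|^2$ and its *bias* is $\sup_\mu|\mathbb E_\mu\widehat X-\mu|$. Let $\log^*u$ be the number of times the logarithm must be applied to $u$ to reach a value at most one.

A finite table cannot be unbiased at every input [1]. The next result measures this obstruction.

**Proposition 7 (Storage lower bound).** *A code with risk at most $V$ and bias at most $\beta$ has at least $(d+1)\log^*(1/\beta)-C(V,c,d)$ distinct codewords across its seeds. This holds for every $k$ and every seed distribution.*

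Let $\mathcal R(N,\beta)$ be the infimum of the risk over $k$-message codes with bias at most $\beta$ and a seed uniform on $N$ values. For $1<\kappa\le k$, define $V_{k,\kappa}(P)$ as in (1), with the added constraint that the mean codebook size is at most $\kappa$.

**Theorem 8 (Bias–variance–randomness–storage tradeoff).** *Let $N\to\infty$ and $\beta\to0$ with $\log^*(1/\beta)/N\to\lambda\in[0,\infty]$, and put $\kappa=k-(d+1)\lambda$. Then*

$$\mathcal R(N,\beta)\longrightarrow\begin{cases}V_{k,\kappa}(P^\star),&\kappa>1,\\ \infty,&\kappa\le1.\end{cases}$$

*The limit equals the minimax value $V_k(P^\star)$ if and only if $\lambda=0$. For one bit and $\kappa>1$, it equals*

$$\frac{V_2(P^\star)}{1-(d+1)\lambda}.$$

*If $\kappa>1$, the limit is achieved within any $\eta>0$ by codes that are exactly unbiased on $|x|\le1/\beta$ and have $(d+1)\log^*(1/\beta)+O(1)$ distinct codewords. The constant does not depend on $N$ or $\beta$.*

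In the scalar one-bit setting of [1], a risk of $(1+\eta)$ times the optimum therefore takes

$$N\sim\frac{2(1+\eta)}{\eta}\,\log^*\frac1\beta$$

seeds as $\beta\to0$, and $2\log^*(1/\beta)+O(1)$ stored levels. The guarantee in [1], which uses a deterministic encoder, requires at least of order $1/\beta$ of each.

## 6 Fixed-Bit Estimation without an Unbiasedness Constraint

Let $P$ have mean zero and $0<\|X\|_{2,1}<\infty$. Suppose $n$ independent samples come from an unknown law $P'$ with $|dP'/dP-1|\le\varepsilon<1$. Each sample is encoded into one of $k$ messages, using public randomness and all earlier messages. Let $\mathcal E_n$ be the minimax mean squared error for the mean of $P'$, over all such protocols and all estimators.

**Corollary 9 (Local minimax constant).**

$$(1-\varepsilon)V_k(P)\le\liminf_n n\mathcal E_n\le\limsup_n n\mathcal E_n\le(1+\varepsilon)V_k(P).$$

Near a standard normal with one bit, the constant is $2.607\ldots$, as computed in [1]. When the normal shape is known exactly, it is $\pi/2$ [10].

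## 7 Discussion

The window structure uses the order of the real line. The tail law and the tradeoff use only that each seed offers finitely many messages, which is why they hold for joint vector encoders. Explicit vector optimizers for general $k$, and the convergence rate in Theorem 8, are not determined here.

## 8 Conclusion

Dithering with a suitable profile is exactly optimal for unbiased scalar compression at every bit budget. In every dimension, exact optimality on an unbounded source forces an infinite third moment. For Gaussian inputs, the storage and the number of seeds needed for bias $\beta$ grow only like $\log^*(1/\beta)$.

## Appendix A. Reductions and Compactness

Fix a random codebook. A *rule* is a randomized choice of codeword given the seed, so an encoder assigns a rule to each input. The *envelope* $W(x)$ is the infimum of the second moment over rules with mean $x$. Rules can be mixed privately, so $W$ is convex.

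**Lemma 10.**

1. *For any Borel $f:\mathbb R^d\to\mathbb R^d$, there are one-bit codes with mean $f(x)$ at every $x$ whose second moments under $P$ have infimum at most $2d^2\|f\|_{2,1}^2$.*
2. *Requiring unbiasedness at every input does not change $V_k(P)$.*
3. *Suppose $W$ is finite on a dense set. Then it is finite and continuous on $\mathbb R^d$. For each $\varepsilon>0$, some encoder is unbiased at every $x$ and has second moment at most $W(x)+\varepsilon$ there.*

*Proof.* (1) Draw a uniform coordinate $j$, a uniform sign $\varsigma$, and $T$ with a positive density $h$ on $(0,\infty)$. Output $2d\,\varsigma e_j/h(T)$ if $\varsigma f_j(x)>T$, and $0$ otherwise. The mean is $f(x)$, and the second moment is at most $2d^2\int\mathbb P(|f|>t)/h(t)\,dt$. Take $h\propto\mathbb P(|f|>t)^{1/2}+\varepsilon e^{-t}$ and let $\varepsilon\downarrow0$.

(2) With probability $1-\varepsilon$ use the given codebook scaled by $1/(1-\varepsilon)$. Otherwise use a codebook from (1) scaled by $1/\varepsilon$. Where the given code is unbiased, keep its encoder in the first branch and send $0$ in the second. At any other $x$, encode a fixed good input $x_0$ in the first branch and $x-x_0$ in the second. The risk is multiplied by $1/(1-\varepsilon)$.

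(3) A dense set has convex hull $\mathbb R^d$, so $W$ is finite and hence continuous. Partition $\mathbb R^d$ into countably many cubes on whose closures $W$ oscillates by at most $\varepsilon/2$. Round $x$ without bias to a corner of its cube, and use a fixed $\varepsilon/2$-optimal rule for that corner. ∎

**Lemma 11.** *Any sequence of codes with $\sup_n\mathbb E_P|\widehat X_n|^2<\infty$ has a subsequence and a limit code such that:*

- *$\mathbb E|\widehat X|^2\le\liminf\mathbb E|\widehat X_n|^2$;*
- *$\mathbb E[g(X)\widehat X_n]\to\mathbb E[g(X)\widehat X]$ for bounded continuous $g$;*
- *the mean number of codewords in any open ball is at most the lower limit of the corresponding numbers.*

*Proof.* View the codebook as a point $Y$ of the compact space $(\mathbb R^d\cup\{\infty\})^k$, with absent codewords at $\infty$. Along a subsequence, $(X,Y,M)$ converges in law. In the limit, $X\sim P$ is independent of $Y$. The map $(Y,M)\mapsto Y_M$ is continuous, so the portmanteau theorem gives the first and third claims. In particular $Y_M$ is finite almost surely. Uniform integrability gives the second claim. Take $Y$ as the seed, its finite entries as the codebook, and the conditional law of $M$ given $(X,Y)$ as the encoder. ∎

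Applied to a minimizing sequence, Lemma 11 shows that a finite $V_k(P)$ is attained.

## Appendix B. Proof of the Scalar Characterization

### B.1 Domination by windows

Let $\nu$ be a measure of mass $k$ on $\mathbb R$. Its quantile function $y$ is a profile that maps Lebesgue measure on $(0,k)$ to $\nu$. The *window* $\omega_s$ is the image of Lebesgue measure on $(s,s+1)$. For $0<s<k-1$, it is supported in $[y(s),y(s+1)]$ and agrees with $\nu$ on the interior of that interval.

**Lemma 12.** *Let $Q\le\nu$ be a probability measure with finite mean $x$. Then $s=s(x)$ exists, and $\int\varphi\,d\omega_s\le\int\varphi\,dQ$ for all convex $\varphi$. For $\varphi(z)=z^2$, equality with a finite value forces $Q=\omega_s$.*

*Proof.* Put $w=(dQ/d\nu)\circ y$. Then $0\le w\le1$, $\int w=1$ and $\int wy=x$. We have $(w-\mathbf 1_{(0,1)})(y-y(1))\ge0$ pointwise. Integrating gives $r(0)\le x$, with equality only if $Q=\omega_0$. The symmetric statement holds at $k-1$. Since $r$ is continuous into $[-\infty,\infty]$, the point $s$ exists, and the cases $s\in\{0,k-1\}$ are settled.

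Otherwise put $a=y(s)$ and $b=y(s+1)$. Let $\ell$ be the affine function that agrees with $\varphi$ at $a$ and $b$, or a supporting line if $a=b$. Then $\varphi\le\ell$ on $[a,b]$ and $\varphi\ge\ell$ outside $(a,b)$. Hence

$$(w-\mathbf 1_{(s,s+1)})\cdot(\varphi-\ell)(y)\ge0.$$

On integration the terms in $\ell$ cancel, which proves the inequality. If equality holds for $z^2$, then $Q-\omega_s$ is supported on $\{a,b\}$. It has zero mass and zero mean, so it vanishes. ∎

*Proof of Theorem 1.* Pad each codebook to $k$ entries by repetition, and let $\nu$ be the intensity. The output law at $x$ satisfies

$$Q_x(A)=\mathbb E\sum_ip_i(x,U)\mathbf 1\{y_i(U)\in A\}\le\nu(A).$$

The window code for $\nu$ has output law $\omega_{s(x)}$, so Lemma 12 applies.

If the seed is uniform on $N$ values, then $y$ is constant on each interval $((j-1)/N,j/N)$. The decoder in (2) then needs only $\lceil NU\rceil$, and the encoder can draw the rest of $U$ privately. ∎

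### B.2 The path-length formula

*Proof of Theorem 2.* Write $v(t)$ for the integrand in (3). Since $\Gamma(a,b)$ is the covariance of $\mathbf 1\{X>a\}$ and $\mathbf 1\{X>b\}$,

$$v(t)^2=\operatorname{Var}\Big(\sum_ir'(t+i)\mathbf 1\{X>r(t+i)\}\Big).$$

*Converse.* By Lemma 10 and Theorem 1, it suffices to consider a window code unbiased on $\mathbb R$. Its moving average $r$ is admissible in (3), and $r'(s)=y(s+1)-y(s)$ almost everywhere. Given $U=t$, the message counts the indices $i$ with $t+i<s(x)$, or equivalently with $r(t+i)<x$. Thus

$$\widehat x=y(t)+\sum_ir'(t+i)\mathbf 1\{x>r(t+i)\}.$$

It follows that

$$\mathbb E\widehat X^2\ge m^2+\mathbb E\operatorname{Var}(\widehat X\mid U)=m^2+\int_0^1v^2\ge m^2+\mathcal L_k(P)^2.$$

*Achievability.* Take an admissible $r$ with $L=\int v<\infty$. Draw $T$ with density $h=(v+\varepsilon)/(L+\varepsilon)$. Send the number of thresholds $r(T+i)$ below $x$, and decode

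$$\widehat x=m+\frac1{h(T)}\sum_ir'(T+i)\Big(\mathbf 1\{x>r(T+i)\}-1+F(r(T+i))\Big).$$

Substituting $z=r(s)$, the mean is $m+\int_{\mathbb R}(\mathbf 1\{x>z\}-1+F(z))\,dz=x$. This integral converges absolutely. The second moment is $m^2+\int v^2/h\le m^2+L(L+\varepsilon)$.

*Comparison with $\mathcal J$.* Put $v_i(t)=\Gamma(r(t+i),r(t+i))^{1/2}r'(t+i)$, so that $\sum_i\int_0^1v_i=\mathcal J(P)$. The triangle inequality gives $v\le\sum v_i$. Since $\Gamma\ge0$, we also have $v^2\ge\sum v_i^2\ge(\sum v_i)^2/(k-1)$. ∎

## Appendix C. Equality Cases and Uniqueness

*Proof of Theorem 3.* Lemma 11 and Theorem 1 give an optimal window code. The finite values of its moving average form a dense interval, so the code is unbiased on $\mathbb R$.

Take two optimal codes, indexed by $j=0,1$, with intensities $\nu_j$, profiles $y_j$ and output laws $Q^j_x$. Define the nondecreasing functions

$$a_j(x)=y_j(s_j(x)),\qquad b_j(x)=y_j(s_j(x)+1).$$

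By Lemma 12, $Q_x^j$ is the window of $\nu_j$ with mean $x$, for $P$-almost every $x$. Discard the countably many $x$ that are atoms of $\nu_j$, or for which $y_j$ is discontinuous at $s_j(x)$ or $s_j(x)+1$. For the remaining inputs, $a_j(x)<x<b_j(x)$, and $a_j(x),b_j(x)$ are the extreme points of the support of $Q^j_x$.

*Step 1: the windows have the same endpoints.* The equal public mixture of the two codes is also optimal. So for $P$-almost every $x$, the law $(Q^0_x+Q^1_x)/2$ is a window of $(\nu_0+\nu_1)/2$, with some endpoints $a,b$. Since $Q_x^j\le\nu_j$, each $Q^j_x$ is supported in $[a,b]$ and equals $\nu_j$ on $(a,b)$.

Suppose $a<a_j(x)$. By continuity, $y_j(t)\in(a,b)$ on an interval just to the left of $s_j(x)$. This part of $\nu_j$ is missing from $Q_x^j$, a contradiction. Hence $a_j(x)=a$, and likewise $b_j(x)=b$. Thus $a_0=a_1$ and $b_0=b_1$ on a dense set. By monotonicity these identities hold off a countable set.

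*Step 2: no atom of $\nu_j$ has mass greater than one.* Otherwise, move the excess mass to an undiscarded continuity point $x_0$ of $a_j$ and $b_j$, and call the result $\nu'$. We still have $Q^j_x\le\nu'$. For $P$-almost every $x$ near $x_0$, the support of $Q^j_x$ extends to both sides of $x_0$, but $Q^j_x$ omits the new atom. It is therefore not a window of $\nu'$. By Lemma 12, the window code of $\nu'$ has strictly smaller risk, a contradiction.

*Step 3: the endpoints determine the profile.* By Step 2, $y_j(s+1)>y_j(s)$ for all but finitely many $s$. Hence $r_j$ is strictly increasing, and $r_j'=(b_j-a_j)\circ r_j>0$ almost everywhere. A change of variables gives

$$s_j(x)=\int_{-\infty}^x\frac{dz}{b_j(z)-a_j(z)}.$$

By Step 1, $s_0=s_1$. The identities for $a_j$ now give $y_0=y_1$ almost everywhere on $(0,k-1)$. Those for $b_j$ give the same on $(1,k)$. ∎

## Appendix D. Proof of the Duality Theorem

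Existence of an optimal code follows from Lemmas 10 and 11. Write $V=V_k(P)$ and $\pi_i(u)=\mathbb E\,p_i(X,u)$.

**Weak duality.** Let $\mathcal K=\mathcal K_k(G)<\infty$, and let $a:\mathbb R^d\to[0,1]$. Optimizing over codebooks $\{0,y\}$ gives $|\mathbb E[Ga]|^2\le\mathcal K\,\mathbb Ea$. Apply this to $a\mathbf 1\{\pm G_j>0\}$ for each coordinate $j$. With $C=2d\sqrt{\mathcal K}$, we get $\mathbb E[|G|a]\le C\sqrt{\mathbb Ea}$. Taking $a$ to be $\mathbf 1\{|G|>t\}$, $\mathbf 1\{|f|>t\}$ and $p_i(\cdot,u)$ in turn yields

$$\mathbb P(|G|>t)\le\frac{C^2}{t^2},\qquad\mathbb E|G||f|\le C\|f\|_{2,1},\qquad\mathbb E|G||\widehat X|\le C\sqrt{k\,\mathbb E|\widehat X|^2}. \tag{4}$$

For an unbiased code of finite risk, the last bound justifies $\mathbb E\langle G,\widehat X\rangle=\mathbb E\langle G,X\rangle$. Therefore

$$\mathbb E|\widehat X|^2-\big(2\mathbb E\langle G,X\rangle-\mathcal K\big)=\mathbb E_U\Big[\mathcal K-\mathbb E_X\sum_ip_i\big(2\langle G,y_i\rangle-|y_i|^2\big)\Big]. \tag{5}$$

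The bracket is nonnegative. It vanishes exactly when the codebook attains $\mathcal K$ and the encoder picks a codeword nearest to $G(X)$.

**A witness attaining equality.** On the vector space $\{f:\|f\|_{2,1}<\infty\}$, let $S(f)^2$ be the infimum of the second moment over $k$-message codes with mean $f(x)$ at almost every $x$. Lemma 10 gives $S(f)\le\sqrt2\,d\|f\|_{2,1}$.

Run a code for $f$, scaled by $1/\theta$, with probability $\theta$. Otherwise run a code for $g$, scaled by $1/(1-\theta)$. This shows

$$S(f+g)^2\le S(f)^2/\theta+S(g)^2/(1-\theta).$$

Optimizing $\theta$ gives subadditivity, so $S$ is a seminorm.

By the Hahn–Banach theorem, there is a linear functional $\Lambda$ with $|\Lambda|\le\sqrt V\,S$ and $\Lambda(\mathrm{id})=V$. Since $|\Lambda(e_j\mathbf 1_A)|\le\sqrt{VP(A)}$, these set functions are countably additive and absolutely continuous. Their densities form a map $G$ with $\Lambda(f)=\mathbb E\langle G,f\rangle$ for simple $f$.

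If $f$ takes at most $k$ values, then $S(f)^2\le\mathbb E|f|^2$, so

$$2\mathbb E\langle G,f\rangle-\mathbb E|f|^2\le2\sqrt{V\,\mathbb E|f|^2}-\mathbb E|f|^2\le V.$$

Hence $\mathcal K_k(G)\le V$, and (4) applies.

Let $f_n$ be simple, within $1/n$ of the identity on $|x|\le n$, and zero elsewhere. Then

$$\|\mathrm{id}-f_n\|_{2,1}\le\frac1n+n\,\mathbb P(|X|>n)^{1/2}+\int_n^\infty\mathbb P(|X|>t)^{1/2}dt\longrightarrow0.$$

Thus $\mathbb E\langle G,X\rangle=\Lambda(\mathrm{id})=V$. Weak duality now forces $\mathcal K_k(G)=V$, and $G$ is a maximizer. This proves Theorem 4. ∎

For an optimal code and almost every seed, the sum in (5) is maximal over the codewords when the encoder is held fixed. With this $G$, it follows that

$$\mathbb E_X[Gp_i]=\pi_iy_i,\qquad\sum_i\pi_i|y_i|^2=V. \tag{6}$$

## Appendix E. Heavy-Tail Necessity and the Gaussian Minimax Value

Fix an unbounded source, an optimal code with intensity $\nu$, and the witness $G$ constructed in Appendix D.

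### E.1 Every message has a positive value

We claim that

$$\delta:=\mathcal K_k(G)-\mathcal K_{k-1}(G)>0. \tag{7}$$

Note that $2\langle g,y\rangle-|y|^2=|g|^2-|g-y|^2$. If the law of $G(X)$ had at most $k$ support points, Theorem 4 would force $\widehat X=G(X)$. Then $X=G(X)$ would be bounded.

We may therefore choose $k$ support points $z_j$ at mutual distance at least $6\rho>0$. Any $k-1$ codewords miss one of the open balls of radius $3\rho$ around them. Adding its center $z_j$ increases the objective by at least $3\rho^2\,\mathbb P(|G-z_j|<\rho)$. Taking the minimum over $j$ proves (7).

By (6), the shortest codeword $y_*$ of a seed has $|y_*|^2\le V$. Suppose $|y_i|^2>V$. Delete $y_i$ and send $y_*$ in its place. By (6), the objective drops by exactly $\pi_i|y_i-y_*|^2$. By (7), it drops by at least $\delta$. Hence

$$\pi_i|y_i|^2\ge\delta/4\qquad\text{whenever }|y_i|^2>V.$$

Averaging over the seed gives, for every $q>0$,

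$$\int|y|^q\,d\nu\le kV^{q/2}+\frac4\delta\,\mathbb E|\widehat X|^{2+q}. \tag{8}$$

### E.2 Proof of Theorem 5

*The third moment.* Unbiasedness gives $|x|\le\int|y|\,dQ_x\le\int|y|\,d\nu$ for almost every $x$. The source is unbounded, so the last integral is infinite. Now apply (8) with $q=1$.

For the rest, put $q=p-2\in(0,1)$ and $I=\int_0^\infty\mathbb P(|X|>t)^{(1-q)/2}dt$.

*Necessity.* Let $\xi$ be the decreasing rearrangement of $|X|$ on $(0,1)$. For $\tau\in(0,1)$, choose $a:\mathbb R^d\to[0,1]$ with $\mathbb Ea=\tau$ that vanishes where $|x|<\xi(\tau)$. By (6), $\mathbb E_X[ap_i]\le\min\{\tau,V/|y_i|^2\}$. Therefore

$$\tau\,\xi(\tau)\le\mathbb E[a(X)|\widehat X|]\le\int\min\{\tau|y|,V/|y|\}\,d\nu(y).$$

Multiply by $\tau^{-(3+q)/2}$ and integrate, splitting the right side at $\tau=V/|y|^2$. This gives

$$\frac{2I}{1-q}=\int_0^1\xi(\tau)\tau^{-(1+q)/2}d\tau\le\frac{4V^{(1-q)/2}}{1-q^2}\int|y|^q\,d\nu.$$

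By (8), a finite $p$th moment implies $I<\infty$.

*Sufficiency.* The nearest-codeword property gives $|\widehat X-G|\le|y_*-G|\le|G|+\sqrt V$. Hence

$$|\widehat X|\le2|G|+\sqrt V,\qquad|\widehat X|^2\le2\langle G,\widehat X\rangle+2\sqrt V|G|+V.$$

Bound $|\widehat X|^q$ by the first inequality. Then condition the second on $X$ and use unbiasedness:

$$\mathbb E\big[|\widehat X|^{2+q}\mid X\big]\le C_1(1+|G|)^{1+q}(1+|X|).$$

The tail bound in (4) gives $\mathbb E[(1+|G|)^{1+q}\mathbf 1_A]\le C_2P(A)^{(1-q)/2}$ for every event $A$. Integrating over $A=\{|X|>t\}$ yields $\mathbb E|\widehat X|^p\le C_1C_2(1+I)$. ∎

### E.3 Proof of Corollary 6

Averaging the risks at the vertices gives the lower bound.

For the upper bound, take an optimal code for $P^\star$ and conjugate it by public random sign changes of the coordinates. It remains optimal, and its envelope $W$ is convex and sign-invariant. By Lemma 10(3) and optimality, its conditional second moment equals $W$ almost everywhere. The same lemma lets us repair unbiasedness on the exceptional null set.

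The function $\mu\mapsto\mathbb E_\mu W(X)$ is convex and sign-invariant. Its maximum over the cube is therefore its common value at the vertices, which is $V_k(P^\star)$.

Every minimax code is optimal for $P^\star$, so Theorem 5 applies to it. Finiteness of moments extends to the whole cube because

$$\frac{d\mathcal N(\mu,I_d)}{dP^\star}(x)=\prod_j\frac{e^{\mu_jx_j+(c^2-\mu_j^2)/2}}{\cosh(cx_j)}\le\big(2e^{c^2/2}\big)^d.\qquad∎ \tag{9}$$

## Appendix F. Finite Public Randomness

### F.1 Every exponential shell contains $d+1$ codewords

**Lemma 13.** *There is $t_*=t_*(V,c)$ such that the following holds. If a code has risk at most $V$ and bias at most $e^{-t^3}$, where $t\ge t_*$, then it has at least $d+1$ distinct codewords with $t<|y|\le e^{4t^2}$.*

*Proof.* Fix a unit vector $\theta$, and put $g(z)=\mathbb E_{z\theta}\langle\theta,\widehat X\rangle$. Expand the Gaussian likelihood ratio in Hermite polynomials. By Cauchy–Schwarz, $g(z)=\sum_ja_jz^j$ with $|a_j|\le\sqrt{V/j!}$. By hypothesis, $|g(z)-z|\le e^{-t^3}$ on $[-c,c]$.

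Put $s=t+2\ge c$ and $n=\lceil44s^2\rceil$. Chebyshev's extremal inequality bounds a polynomial of degree $n$ at $s$ by $(2s/c)^n$ times its maximum modulus on $[-c,c]$. Apply it to $\sum_{j\le n}a_jz^j-z$:

$$|g(s)-s|\le(2s/c)^ne^{-t^3}+2\sqrt V\sum_{j>n}\frac{(2s)^j}{\sqrt{j!}}\le(2s/c)^ne^{-t^3}+2^{1-n}\sqrt V.$$

The last step uses $j!\ge(j/e)^j$. The right side tends to zero as $t\to\infty$, so $g(s)\ge t+1$ for large $t$.

Let $t'=e^{4t^2}$. The likelihood ratio of $\mathcal N(s\theta,I_d)$ to $\mathcal N(0,I_d)$ has $L_4$ norm $e^{3s^2/2}$. The inequalities of Hölder and Markov give, for large $t$,

$$\mathbb E_{s\theta}\big[|\widehat X|\mathbf 1\{|\widehat X|>t'\}\big]\le V^{1/2}e^{3s^2/2}(V/t'^2)^{1/4}<1.$$

So some codeword has $|y|\le t'$ and $\langle\theta,y\rangle>t$. This holds for every $\theta$. Any $d$ vectors lie in a half-space $\{\langle\theta,\cdot\rangle\le0\}$, so the shell contains at least $d+1$ codewords. ∎

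Fix $t_0\ge t_*$, enlarging $t_*$ to at least $5$, and put $t_{j+1}=e^{4t_j^2}$. The numbers $u_j=9t_j^2$ satisfy $u_{j+1}\le e^{u_j}$. Hence $\beta\le e^{-t_j^3}$ for at least $\log^*(1/\beta)-O_{t_0}(1)$ indices $j$. The shells are disjoint, so

$$\#\{\text{distinct codewords with }|y|>t_0\}\ge(d+1)\big(\log^*(1/\beta)-O_{t_0}(1)\big). \tag{10}$$

This proves Proposition 7.

### F.2 Converse in Theorem 8

Take any subsequence of admissible codes with bounded risk, and apply Lemma 11 with $P=P^\star$. The likelihood ratios (9) are bounded and continuous. The limit code therefore has $\mathbb E_\mu\widehat X=\mu$ throughout the cube. Since $c>0$, the Gaussian family is complete, so $\mathbb E[\widehat X\mid X]=X$ almost everywhere.

Each seed has probability $1/N$. By (10), the limit code has on average at most $k-(d+1)\lambda=\kappa$ codewords in $|y|<t_0$. Letting $t_0\to\infty$ shows that its mean codebook size is at most $\kappa$.

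If $\kappa>1$, the lower limit of the risks is thus at least $V_{k,\kappa}(P^\star)$. If $\kappa\le1$, no such subsequence exists: every codebook is nonempty, and a code with one codeword per seed has a constant mean.

### F.3 The function $V_{k,\kappa}$

Take $P=P^\star$. For $1<\kappa\le2$, run an optimal one-bit code scaled by $1/(\kappa-1)$ with probability $\kappa-1$, and use the codebook $\{0\}$ otherwise. This gives $V_{k,\kappa}\le V_2/(\kappa-1)$.

Public mixing shows that $V_{k,\kappa}$ is convex in $\kappa$. Being also finite and nonincreasing, it is continuous on $(1,k]$.

If the mean size is at most $\kappa$, then seeds with fewer than $k$ codewords have probability at least $(k-\kappa)/k$. By (5) and (7),

$$V_{k,\kappa}\ge V_k+\delta(k-\kappa)/k.$$

So $V_{k,\kappa}=V_k$ only when $\lambda=0$.

For $k=2$, let $A$ be the event that the codebook has two entries, and put $\theta=\mathbb P(A)\in(0,\kappa-1]$. The other seeds contribute a constant vector $b$ to the mean. Conditional on $A$, the output $\theta\widehat X+b$ is unbiased, and so has mean zero under $P^\star$. Its second moment is its variance, whence

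$$V_2\le\theta^2\,\mathbb E[|\widehat X|^2\mid A]\le\theta\,\mathbb E|\widehat X|^2.$$

Thus $V_{2,\kappa}=V_2/(\kappa-1)$.

### F.4 Achievability in Theorem 8

Fix $1<\kappa'<\kappa$, and $\varepsilon\in(0,1)$ with $\kappa'+\varepsilon+(d+1)k\varepsilon<\kappa$. Take a nearly optimal code of mean size at most $\kappa'$, and symmetrize it as in Appendix E.3. Its envelope is finite and convex, and

$$\sup_\mu\mathbb E_\mu W(X)\le V_{k,\kappa'}(P^\star)+\varepsilon.$$

Put $W_0=W(0)+1$. A radius $T\ge2$ will be chosen below, independently of $N$ and $\beta$.

**Inputs with $|x|\le T$.** Cover this ball by finitely many cubes of side $\rho$. Take $\rho$ so small that $W$ oscillates by at most $\varepsilon/2$ on each concentric cube of side $3\rho$. At each corner $z$ of these larger cubes, fix a rule with mean $z$ and second moment below $W(z)+\varepsilon/2$.

By the law of large numbers, there is a finite list of seeds on which:

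- the average codebook size is below $\kappa'+\varepsilon$;
- each corner rule has mean at distance less than $\rho$ from $z$;
- each corner rule has second moment below $W(z)+\varepsilon/2$.

Fill the $N$ seeds by cycling through this list. For large $N$ these strict inequalities persist.

For $x$ in a small cube, the $2^d$ perturbed corners lie one in each open orthant centered at $x$. No hyperplane separates them from $x$, so $x$ is in their convex hull. Mixing their rules gives mean exactly $x$ and second moment at most $W(x)+\varepsilon$.

**Inputs with $|x|>T$.** Put $T_0=T$ and $T_j=e^{T_{j-1}}$. Let $h$ be the least index with $T_h\ge d(1+c^2)/\beta$, so that $h\le\log^*(1/\beta)+O(1)$. Let $v_0,\dots,v_d$ be the vertices of a regular simplex circumscribed about the unit ball. They have norm $d$.

At least $(k-\kappa'-\varepsilon)N$ of the $kN$ table positions are still free. Give each pair $(j,i)$, with $1\le j\le h$ and $0\le i\le d$, its own set of $1+\lfloor k\varepsilon2^{-j}N\rfloor$ free positions. This takes at most $(d+1)(h+k\varepsilon N)$ positions, which are available for large $N$.

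The positions of $(j,i)$ occupy a fraction $w\ge\varepsilon2^{-j}$ of the seeds. On the other seeds, follow the rule already built for the input $0$. Those seeds contribute a vector $b$ to the mean, with $|b|\le\sqrt{W_0}$. Fill the positions with the codeword $(T_jv_i-b)/w$, and send it on the seeds they occupy. The resulting rule has mean $T_jv_i$ and second moment at most

$$W_0+\varepsilon^{-1}2^j\big(dT_j+\sqrt{W_0}\big)^2.$$

For $T_{j-1}<|x|\le T_j$, mix the $d+1$ rules of level $j$ to obtain mean $x$. For $|x|>T_h$, use the rule for $0$.

**Risk, bias and storage.** On the $j$th shell, $T_j\le e^{|x|}$ and $2^j\le T_{j-1}\le|x|$. So the second moment at every $|x|>T$ is at most $C\varepsilon^{-1}|x|e^{2|x|}$, where $C$ depends only on $d$ and $W_0$. Choose $T$ so that this bound integrates to at most $\varepsilon$ over $|x|>T$, for every $\mu$ in the cube. The risk is then at most $V_{k,\kappa'}(P^\star)+3\varepsilon$.

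The code is exactly unbiased on $|x|\le T_h$, and $T_h\ge1/\beta$. Its bias is at most

$$\sup_\mu\mathbb E_\mu\big[|X|\mathbf 1\{|X|>T_h\}\big]\le d(1+c^2)/T_h\le\beta.$$

It has at most $(d+1)h+O(1)$ distinct codewords. Letting $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$ completes the proof of Theorem 8. ∎

## Appendix G. Proof of the Estimation Bound

Averaging $n$ independent uses of an optimal code gives error at most $(1+\varepsilon)V/n$, where $V=V_k(P)$.

For the converse, take $G$ and a simple function $f=f_\ell$ from Appendix D, and put $H=\mathbb E[G\mid f(X)]$. The function $H$ is bounded. By (6), $\mathbb EH=\mathbb EG=\mathbb EX=0$. For any encoder $(p_i)$, the functions $\mathbb E[p_i\mid f(X)]$ form another encoder. Hence

$$\sum_i\frac{|\mathbb E[Hp_i]|^2}{\mathbb Ep_i}\le\mathcal K_k(G)=V. \tag{11}$$

In particular $\mathcal K_k(H)\le V$, so (4) holds for $H$. Since $\mathbb E\langle H,f\rangle=\mathbb E\langle G,f\rangle$,

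$$|\mathbb E\langle H,X\rangle-V|\le2C\|\mathrm{id}-f_\ell\|_{2,1}\longrightarrow0\qquad(\ell\to\infty).$$

Let $dP_\theta=(1+\langle\theta,H\rangle)\,dP$, with $\theta$ in a cube on which $|\langle\theta,H\rangle|\le\varepsilon$. The mean of $P_\theta$ is $A\theta$, where $A=\mathbb E[XH^\top]$. By (11), each message has conditional Fisher information of trace at most $V/(1-\varepsilon)$, given the public seed and the earlier messages. By the chain rule, the transcript has $\operatorname{tr}I_n(\theta)\le nV/(1-\varepsilon)$.

Take a smooth prior on the cube that vanishes on its boundary and has Fisher information of finite trace $J$. The multivariate van Trees inequality [11] states that the Bayes risk for $A\theta$ is at least $(\operatorname{tr}A)^2/(\mathbb E\operatorname{tr}I_n+J)$. Therefore

$$\liminf_n n\mathcal E_n\ge(1-\varepsilon)\,\frac{(\mathbb E\langle H,X\rangle)^2}{V}.$$

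Letting $\ell\to\infty$ proves Corollary 9. ∎
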